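\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\el}[1]{\langle #1\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\numberwithin{equation}{section}

\title[Extreme functions with linearly many slopes]{Extreme functions with linearly many slopes for the Gomory--Johnson infinite group problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The largest number of slopes of a continuous piecewise linear extreme function with breakpoints in $\frac1q\Z$ is shown to be $\Theta(q)$, for every right-hand side on the grid. It is at most $q/4+3$, and it reaches $3q/16-O(1)$ for infinitely many $q$. Earlier constructions gave $\Omega(\log q)$. We also prove an exponential lower bound on arithmetic complexity and a conjecture of K\"oppe and Zhou.
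\end{abstract}

\maketitle

\section{Introduction and statement of results}

\subsection{Group relaxations and extreme functions}
Fix $0<f<1$. The single-row infinite group problem $R_f(\R/\Z)$ of Gomory and Johnson \cite{GJ} concerns the finitely supported $y\colon\R/\Z\to\Z_+$ with $\sum_r r\,y(r)=f$ in $\R/\Z$. A function $\pi\colon\R/\Z\to\R_+$ is \emph{valid} if $\sum_r\pi(r)y(r)\ge1$ for all such $y$. It is \emph{minimal} if no other valid function lies below it, and \emph{extreme} if it is not the midpoint of two distinct valid functions. Replacing $\R$ by $\frac1q\Z$ gives Gomory's finite group problem \cite{Gom}.

Throughout, $f\in\frac1q\Z$. A function \emph{on the $q$ grid} is a continuous piecewise linear function on $\R/\Z$ with breakpoints in $\frac1q\Z$. It has \emph{$k$ slopes} if its derivative takes exactly $k$ values. Its \emph{arithmetic complexity} is the least common denominator of its values on $\frac1q\Z$.

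\subsection{Slopes found by computer-based search}
Extreme functions with $2$ and $3$ slopes are due to Gomory and Johnson, with $4$ slopes to Chen, and with $5$ slopes to Hildebrand; see \cite[section 1]{KZ} for the history. The main theorem of K\"oppe and Zhou \cite[Theorem 1.1]{KZ}, obtained by computer, provides extreme functions with $k$ slopes for $2\le k\le 8$ and for all even $k\le28$. Their $28$-slope function has $q=778$.

Two questions about growth in $q$ were left open there. First, the search ran over certain polytopes $S_r$ of functions with $q=36r+22$, and \cite[Conjecture 5.4]{KZ} asserts that $S_r$ has a vertex with $\Omega(r)$ slope values. Second, the arithmetic complexity of an extreme function on the $q$ grid is at most $10^{q/4}$ \cite[Corollary 2.7]{KZ}, but an exponential lower bound was obtained only for a proxy, the determinants of basis matrices.

\subsection{Slopes found by recursive construction}
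Basu, Conforti, Di Summa and Paat \cite{BCDP} removed the limit of $28$ by constructing a $k$-slope extreme function for every $k\ge2$ and every $f$. Each new slope is inserted at a scale eight times smaller than the last. For $f\le\frac12$ their function has a breakpoint at $8^{2-k}f$, so it needs $q\ge8^{k-2}$. This gives $\Omega(\log q)$ slopes on the $q$ grid, which to our knowledge is the best previous bound.

\subsection{New constructions; outline of the paper}
Section~\ref{sec:grid} recalls the extremality criterion of Basu, Hildebrand and K\"oppe \cite{BHK} and derives an upper bound from it. Section~\ref{sec:double} gives a construction for all $q$ and $f$, in which each new slope costs $24$ grid points. Section~\ref{sec:sheets} lowers the cost to $16/3$ for special $q$ and $f$. Section~\ref{sec:conj} treats the polytopes $S_r$. The case checks are collected in Appendix~\ref{sec:proofs}.

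Some ingredients are borrowed. Both new constructions place a roughly convex piece next to $f/2$ and its infimal convolution with itself next to $f$; this layout is modeled on the patterns of \cite[section 5]{KZ}. Modifying the Gomory mixed integer function on $[0,f]$ only is the approach of \cite{BCDP}. Doing so with a superadditive function is a form of the tilting of knapsack inequalities in \cite{AEGJ}; see also \cite{KW}. The new element is a set of additivities that force a recurrence on the slopes, which keeps them distinct at a vertex.

\subsection{Summary of new results}

\begin{theorem}\label{thm:main}
Let $f\in\frac1q\Z$ with $0<f<1$.
\begin{enumerate}
\item[(a)] An extreme function for $R_f(\R/\Z)$ on the $q$ grid has at most $q/4+3$ slopes.
\item[(b)] For every integer $k$ with $2\le k\le q/48$, there is one with exactly $k$ slopes.
\item[(c)] If $q\equiv14\pmod{16}$ and $qf=3(q-6)/8$, there is one with at least $(3q-58)/16$ slopes.
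\end{enumerate}
\end{theorem}

Thus the smallest $q$ that admits at least $k$ slopes lies between $4k-12$ and $16k/3+O(1)$, whereas the bound from \cite{BCDP} is exponential in $k$. For example, $q=174$ admits at least $29$ slopes. We do not determine the exact constant between $3/16$ and $1/4$.

The next two theorems answer the two questions from \cite{KZ}.

\begin{theorem}\label{thm:complexity}
For every $q$ and $f$ as above, some extreme function for $R_f(\R/\Z)$ on the $q$ grid has arithmetic complexity at least $2^{q\max\{f,1-f\}/24-4}$. Hence the largest arithmetic complexity is $2^{\Theta(q)}$.
\end{theorem}

\begin{theorem}\label{thm:conj}
For $r\ge120$, the polytope $S_r$ has a vertex with $2\lfloor r/120\rfloor+1$ different slope values $s_t$.
\end{theorem}

\section{Restriction to the grid -- An upper bound}\label{sec:grid}

\subsection{Additivity and covered intervals}
Identify $\frac1q\Z/\Z$ with $\Z_q=\Z/q\Z$ and put $b=qf$. Let $\Pi$ be the polytope of all $\pi\colon\Z_q\to\R$ with
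\[
\pi(0)=0,\qquad \pi(x)+\pi(b-x)=1,\qquad
\Delta\pi(x,y):=\pi(x)+\pi(y)-\pi(x+y)\ge0 .
\]
These conditions imply $0\le\pi\le1$. We identify $\pi$ with its piecewise linear interpolation; then $\Pi$ is the set of minimal functions on the $q$ grid \cite{GJ}. A pair $(x,y)$ is \emph{additive} if $\Delta\pi(x,y)=0$. For $x+y+z=b$ we have $\Delta\pi(x,y)=\pi(x)+\pi(y)+\pi(z)-1$, so we also speak of additive triples.

Write $I_x=[x,x+1]$. The \emph{increment} of $\pi$ on $I_x$ is $\pi(x+1)-\pi(x)$; counting slopes is the same as counting increments. Let $\sim$ be the equivalence relation generated by
\begin{align*}
I_x&\sim I_{x+y} &&\text{if $(x,y)$ and $(x+1,y)$ are additive},\\
I_x&\sim I_{y} &&\text{if $(x+1,y)$ and $(x,y+1)$ are additive}.
\end{align*}
Its classes are the \emph{components}. Equivalent intervals have equal increments, and $I_x$ is equivalent to its \emph{reflection} $I_{b-1-x}$.

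An \emph{additive triangle} consists of additive pairs $(x+1,y)$, $(x,y+1)$ and $(x+\delta,y+\delta)$, where $\delta\in\{0,1\}$. Its intervals $I_x,I_y,I_{x+y+\delta}$ lie in one component, and all intervals of that component are called \emph{covered}. The triangles at $(0,0)$ cover $I_0$ and $I_{-1}$. Using the pairs $(0,x)$ and $(\pm1,x)$, we see that
\begin{equation}\label{eq:free}
\text{every interval with the same increment as $I_0$ or $I_{-1}$ is equivalent to it, hence covered.}
\end{equation}

\begin{theorem}[\cite{BHK}, in the form of {\cite[Theorem 3.2]{KZ}}]\label{thm:BHK}
A function on the $q$ grid is extreme for $R_f(\R/\Z)$ if and only if it is a vertex of $\Pi$ and all intervals $I_x$ are covered.
\end{theorem}

For $\pi\in\Pi$, let $\Phi(\pi)$ be the face of $\Pi$ formed by the functions that are additive wherever $\pi$ is. Additional additivities cannot uncover an interval. So if all intervals are covered for $\pi$, then \emph{every vertex of $\Phi(\pi)$ is extreme}. We obtain such $\pi$ by perturbation.

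\begin{lemma}\label{lem:perturb}
Let $\varphi,g\colon\Z_q\to\R$ vanish at $0$ and be additive on all pairs $(x,b-x)$. Suppose that $\varphi(b)>0$, that $\Delta\varphi\ge0$, and that $\Delta g\le0$ wherever $\Delta\varphi=0$. Then for small $\epsilon>0$, a positive multiple of $\varphi-\epsilon g$ lies in $\Pi$. It is additive wherever both $\varphi$ and $g$ are.
\end{lemma}

\begin{proof}
The finitely many strict inequalities for $\varphi$ survive a small perturbation. Divide by the value at $b$.
\end{proof}

\subsection{Result: At most $q/4+3$ slopes}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The reflection fixes at most two intervals, so it has at most $q/2+1$ orbits. Each component is a union of orbits. By Theorem~\ref{thm:BHK}, it contains the intervals of an additive triangle. Reflecting the third of these, we find $I_x,I_y,I_z$ in the component with $x+y+z\in\{b-1,b-2\}$.

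Suppose that the component is a single orbit. If two of $x,y,z$ differ, they add up to $b-1$, and the third is $0$ or $-1$. Otherwise $3x\in\{b-1,b-2\}$, which has at most three solutions in $\Z_q$. Hence at most five components are single orbits. If there are $k$ components, then $2k-5\le q/2+1$. The number of slopes is at most $k$.
\end{proof}

\section{Slopes from a doubling recurrence}\label{sec:double}

\subsection{Construction}
Let $m\ge0$, $L=4m$ and $M=2^m$. Define $F\colon\Z_+\to\Z$ by $F(0)=0$ and the sequence of increments
\[
1,1,2,0,\quad 2,2,4,0,\quad\dots,\quad 2^{m-1},2^{m-1},2^m,0,\quad M,M,M,\dots
\]
Put $H=F(L)=4M-4$ and $C(z)=\min\{F(u)+F(v):u+v=z\}$. Call a pair $(u,v)$ \emph{optimal} if it attains this minimum.

\begin{lemma}\label{lem:FC}
\begin{enumerate}
\item[(i)] For $0\le i<m$, the increments of $C$ on $[8i,8i+8]$ are $2^i$ (six times), $2^{i+1}$, $0$. From $2L$ on they equal $M$.
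\item[(ii)] For $0\le i<m$, the pair $(4i+u,4i+v)$ is optimal if $u,v\in\{0,1,2,4\}$ or $(u,v)\in\{(3,4),(2,5)\}$. All pairs with both entries at least $L$ are optimal.
\item[(iii)] $F(a)+F(a')\le F(a+a'+2)$ for all $a,a'\ge0$, and likewise for $C$.
\end{enumerate}
\end{lemma}

This lemma and the later ones are proved in Appendix~\ref{sec:proofs}.

Suppose that
\begin{equation}\label{eq:b}
b=24m+3\rho+2d\qquad\text{with integers }\rho\ge2,\ d\ge8 .
\end{equation}
Put $R=2L+\rho$, $h=(b-\rho)/2=R+L+d$ and $G=3H+dM$. Define $g$ on $\{0,\dots,b\}$ by
\begin{align*}
g(x)&=0 &&(0\le x\le\rho), & g(\rho+z)&=C(z) &&(0\le z\le2L+d),\\
g(x)&=G &&(h\le x\le h+\rho), & g(h-u)&=G-F(u) &&(0\le u\le L+d),
\end{align*}
and $g(b-x)=2G-g(x)$. The two formulas on the right overlap on $[R,R+d]$, where both give $g(x)=2H+M(x-R)$. The increments of $g$ are $0,1,2,4,\dots,2^m$.

\begin{lemma}\label{lem:super}
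$g(x)+g(y)\le g(x+y)$ whenever $x,y\ge0$ and $x+y\le b$.
\end{lemma}

Let $p=q-b$, and for $\epsilon\in\R$ set
\[
\pi_\epsilon(x)=\begin{cases}
x/b-\epsilon\bigl(g(x)-2Gx/b\bigr),&0\le x\le b,\\
(q-x)/p,& b\le x\le q.
\end{cases}
\]
Here $\pi_0$ is the Gomory mixed integer function. Its additive triples have representatives in $[0,b]$ with sum $b$, or in $[-p,0]$ with sum $-p$. The perturbation vanishes on $[-p,0]$. So Lemmas~\ref{lem:perturb} and~\ref{lem:super} give $\pi_\epsilon\in\Pi$ for small $\epsilon>0$. Let $\epsilon^*>0$ be the largest $\epsilon$ with $\pi_\epsilon\in\Pi$.

\subsection{Properties of the functions}

\begin{prop}\label{prop:extreme}
The function $\pi_{\epsilon^*}$ is extreme for $R_f(\R/\Z)$.
\end{prop}

\begin{proof}
Fix $0<\epsilon<\epsilon^*$ and consider $\pi_\epsilon$. By \eqref{eq:free}, the intervals on which $g$ is constant are equivalent to $I_0$, and those in $[b,q]$ to $I_{-1}$. Up to reflection, every other interval is of the form
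\[
A_u=[h-u-1,h-u]\quad(u<L+d)\qquad\text{or}\qquad B_z=[\rho+z,\rho+z+1]\quad(z<2L+d).
\]
An optimal pair $(u,v)$ with $u,v\le L+d$ and $u+v\le 2L+d$ gives the additive triple $(h-u,\,h-v,\,\rho+u+v)$.

Fix $i<m$ and write optimal pairs relative to $(4i,4i)$. The chains
\[
(0,0),(1,0),(1,1),(2,1),(2,2)\qquad\text{and}\qquad(0,4),(1,4),(2,4),(3,4)
\]
connect each of $B_{8i},\dots,B_{8i+5}$ to $A_{4i}$ or $A_{4i+1}$, and connect $B_{8i+6}$ to $A_{4i+2}$. The pairs $(1,1),(0,2)$ give $A_{4i}\sim A_{4i+1}$, and $(3,4),(2,5)$ give $A_{4i+2}\sim A_{4i+4}$. Next, the optimal pairs $(L,L+j),(L+1,L+j)$ with $0\le j<d$ connect all intervals in $[R,R+d]$ to $A_L$. Hence, for $0\le i\le m$, every interval on which $g$ has increment $2^i$ is equivalent to $A_{4i}$. This interval is covered by the triangle coming from $(4i,4i),(4i+1,4i),(4i,4i+1)$. So all intervals are covered.

Now let $\theta\in\Phi(\pi_\epsilon)$. It is affine on $[b,q]$. It has a common increment $\sigma$ where $g$ is constant, and a common increment $\sigma_i$ where $g$ has increment $2^i$. The relative pairs $(2,2)$ and $(0,4)$ have the same sum, so $2\theta(h-4i-2)=\theta(h-4i)+\theta(h-4i-4)$. This says $2\sigma_i=\sigma_{i+1}+\sigma$. Therefore
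\begin{equation}\label{eq:doubling}
\sigma-\sigma_i=2^i\lambda\qquad(0\le i\le m),\qquad\text{where }\lambda=\sigma-\sigma_0 .
\end{equation}
Thus $\theta(x)=\sigma x-\lambda g(x)$ on $[0,b]$, and $\theta(b)=1$ gives $\theta=\pi_\lambda$. So $\Phi(\pi_\epsilon)$ lies on the line $\{\pi_\lambda\}$. It contains $\pi_{\epsilon^*}$, because $\pi_\epsilon$ lies strictly between $\pi_0$ and $\pi_{\epsilon^*}$. Hence $\pi_{\epsilon^*}$ is a vertex of this face.
\end{proof}

By \eqref{eq:doubling} there are $m+2$ slopes on $[0,b]$. Whether the slope on $[b,q]$ is a further one depends on $p$.

\begin{lemma}\label{lem:count}
The function $\pi_{\epsilon^*}$ has exactly $m+2$ slopes if $p\ge24+2d$, and exactly $m+3$ slopes if $p<d$.
\end{lemma}

\subsection{Result: Every number of slopes up to $q/48$}
The map $x\mapsto-x$ exchanges $f$ and $1-f$. So in the next two proofs we may assume $b\ge q/2$.

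\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For $k=2$ take the Gomory mixed integer function, which is extreme \cite{GJ}. Let $k\ge3$. If $p\ge44$, take $m=k-2$ and $d\in\{8,9,10\}$. If $p\le43$, take $m=k-3$ and $d\in\{44,45,46\}$. In both cases choose $d$ so that $3\rho=b-24m-2d$ is divisible by $3$.

In the first case $b\ge24k$ gives $3\rho\ge28$. In the second, $b\ge48k-43$ gives $3\rho\ge24k-63\ge9$. So \eqref{eq:b} holds, and Proposition~\ref{prop:extreme} and Lemma~\ref{lem:count} apply.
\end{proof}

\subsection{Result: Exponential arithmetic complexity}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
The bound is trivial for $b<26$. Otherwise \eqref{eq:b} can be met with $m=\lfloor(b-26)/24\rfloor$ and $d\in\{8,9,10\}$. Let $v$ be the arithmetic complexity of $\pi_{\epsilon^*}$. In \eqref{eq:doubling}, $\lambda=\epsilon^*$ is a positive integer multiple of $1/v$, and $2^m\lambda=\sigma-\sigma_m\le2$. Hence $v\ge2^{m-1}\ge2^{b/24-4}$.
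\end{proof}

\section{A denser construction on four arcs}\label{sec:sheets}

\subsection{Construction}
The notation $F,C,G,g$ is defined afresh in this section. Let $Z\ge5$ be odd, $N=4Z+3$, $q=2N$ and $b=3Z$. Every element of $\Z_q$ can be written uniquely as $\el{u,j}=u+jN/2$, where $j\in\Z_4$ and
\[
u\in\{0,1,\dots,3Z\}\ \text{ for even }j,\qquad
u\in\{Z-\tfrac12,Z+\tfrac12,\dots,2Z+\tfrac12\}\ \text{ for odd }j .
\]
We call $u$ the \emph{position} and $j$ the \emph{arc} of the element. Note that $b-\el{u,j}=\el{3Z-u,-j}$.

Put $\varphi\el{u,j}=u$. If three elements add up to $b$, the sum of their positions is congruent to $3Z$ modulo $N/2$. The only smaller nonnegative candidate is $Z-\frac32$. It cannot occur, since every non-integer position exceeds it. So $\varphi$ is subadditive. Its additive triples are those whose positions add up to $3Z$ and whose arcs add up to $0$.

Let $t(0)=-1$, $t(1)=0$ and $t(w)=(w-2)(w-3)/2$ for $w\ge2$. For even $w\ge0$ put
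\[
F_3(w)=t(w),\qquad F_1(w)=t(w)+2 .
\]
For odd $w\ge1$ and $j\in\{0,2\}$ put
\[
F_j(w)=\begin{cases}t(w)+1&\text{if $w\ge3$ and $w+j\equiv Z\pmod4$},\\ t(w)&\text{otherwise.}\end{cases}
\]
Extend these functions by $F_j(-w)=-F_{-j}(w)$, which is consistent at $w=0$. Define $C_0$ and $C_2$ on $\Z_+$ by
\[
\begin{array}{c|ccc}
 & z\le3 & z\ge4\text{ even} & z\ge3\text{ odd}\\\hline
C_0(z)&0&2t(z)+2&2t(z)\\
C_2(z)&z-2&2t(z)&2t(z)+1
\end{array}
\]
Then $|C_0-C_2|\le2$, and the increments are
\begin{equation}\label{eq:incr}
C_0:\ 0,0,0,4,2,8,6,12,10,\dots\qquad\quad C_2:\ 1,1,1,1,5,5,9,9,13,\dots
\end{equation}
Precisely, on $[z,z+1]$ with $z\ge3$ they are $2z-2$ and $2z-5$ if $z$ is odd, and $2z-6$ and $2z-3$ if $z$ is even.

With $G=3t(Z)+1$, define
\begin{align*}
g\el{z,j}&=C_j(z),\qquad g\el{3Z-z,j}=2G-C_j(z) &&(0\le z\le Z,\ j\text{ even}),\\
g\el{\tfrac{3Z-w}2,j}&=G-F_j(w) &&(|w|\le Z+1,\ w+j\text{ odd}).
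\end{align*}
The formulas agree at the positions $Z$ and $2Z$. We have $g(0)=0$ and $g(x)+g(b-x)=2G$.

\begin{lemma}\label{lem:arcs}
$\Delta g\le0$ wherever $\Delta\varphi=0$.
\end{lemma}

Let $\pi\in\Pi$ be a function given by Lemma~\ref{lem:perturb} for these $\varphi$ and $g$.

\subsection{Properties of the face $\Phi(\pi)$}
An equality $F_j(w)+F_{j'}(w')=C_{j+j'}(z)$ with $w+w'=2z$, $z\le Z$ and $0\le w,w'\le Z+1$ says that the triple
\begin{equation}\label{eq:triple}
\el{z,j+j'},\quad\el{\tfrac{3Z-w}2,j},\quad\el{\tfrac{3Z-w'}2,j'}
\end{equation}
is additive for $\varphi$ and $g$, and so for $\pi$. The definitions give the following equalities, which we use within this range.
\begin{enumerate}
\item[(E1)] $F_3(w)+F_3(w')=C_2(\frac{w+w'}2)$ if $|w-w'|\le2$ or $(w,w')=(0,4)$.
\item[(E2)] For odd $w\ge3$, we have $F_0(w)+F_2(w)=C_2(w)$, and $F_j(w)+F_j(w+2)=C_0(w+1)$ for both even $j$. Also $2F_j(w)=C_0(w)$ for the even $j$ with $F_j(w)=t(w)$; this $j$ alternates with $w$.
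\item[(E3)] For the even $j$ with $F_j(3)=1$, we have $2F_j(1)=C_0(1)$ and $F_j(1)+F_{j+2}(3)=C_2(2)$.
\end{enumerate}
Since $N=\el{0,2}$ and $g(N)=-2$, there is one more family.
\begin{enumerate}
\item[(E4)] The pair $(x,N)$ is additive for $\varphi$ and $g$ if $x$ lies on arc $3$, or if $x=\el{z,0}$ with $z$ even and $4\le z\le Z$.
\end{enumerate}

\begin{prop}\label{prop:covered}
All intervals are covered for $\pi$.
\end{prop}

\begin{proof}
We work up to reflection. The intervals that join two arcs are $I_{-1}$ and $I_{N-1}$. They are equivalent by (E4), so both are covered. Each remaining interval corresponds to a step $[z,z+1]$ of some $C_j$, or to a step $[w,w+2]$ of some $F_j$ with $w\ge-1$.

The equalities for $(w,w+2)$ and $(w+2,w)$ on one arc form an additive triangle together with the equality for $(w,w)$ or for $(w+2,w+2)$. By (E1), such triangles cover all steps of $F_3$ and of $C_2$. By (E4), the steps of $F_1$ are equivalent to those of $F_3$. For odd $w$ with $3\le w\le Z-2$, (E2) gives the triangle at $(w,w)$ on one even arc and the triangle at $(w+2,w+2)$ on the other. They cover the step $[w,w+2]$ of $F_0$ and of $F_2$, and both steps of $C_0$ in $[w,w+2]$.

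Let $j$ be as in (E3). The equalities $F_j(1)+F_{j+2}(3)=C_2(2)$ and $F_j(3)+F_{j+2}(3)=C_2(3)$ connect the step $[1,3]$ of $F_j$ to a step of $C_2$. On all other steps $g$ is constant, as it is on $I_0$, and \eqref{eq:free} applies.
\end{proof}

\begin{prop}\label{prop:rigid}
Let $\theta\in\Phi(\pi)$ and $\lambda=\theta(N)/2$. Then $\theta\el{z,j}=\theta(1)z-\lambda C_j(z)$ for $0\le z\le Z$ and $j\in\{0,2\}$.
\end{prop}

\begin{proof}
The function $\bar g=\theta(1)\varphi-\theta$ is additive wherever both $\varphi$ and $g$ are. So (E1)--(E4) carry over to
\[
\bar C_j(z)=\bar g\el{z,j}\qquad\text{and}\qquad\bar F_j(w)=\tfrac12\bar g(b)-\bar g\el{\tfrac{3Z-w}2,j}.
\]
We have $\bar C_2(0)=-2\lambda$. Also $\bar C_0=0$ on $[0,3]$, because $\bar g(1)=0$ and the pairs $(1,1),(1,2)$ are additive. By (E2) and (E3), $\bar C_2(2)=\frac12(\bar C_0(1)+\bar C_0(3))=0$.

By (E1), the second difference of $\bar C_2$ vanishes at $z=2$ and at every odd $z<Z$. In particular $\bar C_2(z)=\lambda(z-2)$ for $z\le4$. For even $z$ with $4\le z<Z$, (E2) and (E4) give
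\[
\bar C_2(z-1)+\bar C_2(z+1)=2\bar C_0(z)=2\bar C_2(z)+4\lambda .
\]
So $\bar C_2$ and $\lambda C_2$ have the same second differences, and they agree on $[0,Z]$.

By (E4), $\bar C_0(z)=\lambda C_0(z)$ for even $z\ge4$. Finally, (E2) shows that $\bar F_0(w)-\bar F_2(w)$ changes sign when an odd $w\ge3$ increases by $2$. Hence $\bar C_2(w)-\bar C_0(w)$ is the same for all odd $w\ge3$. It equals $\lambda$ at $w=3$, which completes the proof.
\end{proof}

\subsection{Result: $3q/16-O(1)$ slopes}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Write $q=8Z+6$ with $Z$ odd. The claimed bound is $(3Z-5)/2$, which is trivial for $Z\le3$. Let $Z\ge5$. Since $\pi(N)>0$, some vertex $\theta$ of $\Phi(\pi)$ has $\theta(N)>0$. It is extreme by Proposition~\ref{prop:covered}.

On $[0,Z]$, the increments of $C_0$ take the values $0,2,4,\dots,2Z-6$, and those of $C_2$ take the values $1,5,\dots,2Z-5$. These are $(Z-2)+(Z-1)/2=(3Z-5)/2$ different numbers. By Proposition~\ref{prop:rigid} they give different slopes of $\theta$.
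\end{proof}

\section{The polytopes of the targeted search}\label{sec:conj}

\subsection{The prescribed partial paintings}
Let $q=36r+22$ and $b=18r+11$. K\"oppe and Zhou \cite[section 5.1]{KZ} prescribe a set of additivities, called a painting, which is invariant under $(x,y)\mapsto(-x,-y)$. It covers all intervals and divides those in $[0,b]$ into components with increments $s_0,\dots,s_{r+1}$. The polytope $S_r$ consists of the vectors $(s_0,\dots,s_{r+1})$ of the even functions in $\Pi$ that are additive on the painting. We need three facts from that paper. In this section, brackets denote sets of consecutive integers.

First, $s_0\ge s_1\ge\dots\ge s_{r+1}$ holds on $S_r$ \cite[Lemma 5.3]{KZ}.

Second, let $1\le t\le r$, $m=m_t=6t-1$ and $c=c_t=9r-3t+5$, so that $b=2c+m+2$. By the list of components in \cite[Appendix C]{KZ}, the components of $s_0,\dots,s_t$ together consist of the $I_x$ with $x$ in
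\[
P_t=\bigl([0,m-3]\cup\{m-1,m+1\}\bigr)\cup\bigl(c+(\{0,m+1\}\cup[2,m-1])\bigr)\cup\bigl(2c+(\{0,2\}\cup[4,m+1])\bigr).
\]

Third, write the painted vertices $(x,y)$ with $x,y\ge0$ and $x+y\le b$ as triples with $x+y+z=b$. Up to permutation, each is of one of the following types.
\begin{enumerate}
\item[(P1)] $x=0$.
\item[(P2)] $9r+2\le y,z\le9r+6$ (Steps $0$ and $1$ of the painting).
\item[(P3)] $(y,z)=(c_\tau+j,c_\tau+j')$ with $2\le\tau\le r$ (Step $\tau$), where $(j,j')$ is one of
\[
00,\ 01,\ 02,\ 03,\ 12,\ 22,\ 23,\ 33,\ 34,\ 35,\ 25,\ 45,\ 55 .
\]
\item[(P4)] $6r-3\le x,y,z\le6r+7$ (Step $r+1$).
\end{enumerate}

\begin{lemma}\label{lem:phi}
Let $2\le t\le r-1$ and $\varphi_t(x)=|P_t\cap[0,x)|$. For $x,y\ge0$ with $x+y\le b$ we have $\varphi_t(x)+\varphi_t(y)\ge\varphi_t(x+y)$. Equality holds if $x+y=b$ and at every painted vertex.
\end{lemma}

\subsection{Result: A vertex with $\Omega(r)$ slope values}

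\begin{proof}[Proof of Theorem~\ref{thm:conj}]
Let $n=\lfloor r/120\rfloor$. Consider the even functions given on $[0,b]$ by
\begin{equation}\label{eq:psi}
\psi(x)=\mu x+\sum_{i=1}^n d_i\,\varphi_{3i+1}(x)-\sum_{i=1}^n e_i\bigl(x-\varphi_{r-2i}(x)\bigr).
\end{equation}
Their differences $s_t-s_{t+1}$ are $d_i$ for $t=3i+1$, $e_i$ for $t=r-2i$, and zero otherwise. Put $\beta_i=2\mu+\sum_{l\ge i}(d_l-e_l)$ for $1\le i\le n+1$, and impose
\begin{equation}\label{eq:system}
d_1=22\beta_1,\qquad d_i=12\beta_i\ \ (i\ge2),\qquad 3e_i=4d_i-6\beta_i\ \ (i\ge1).
\end{equation}
Since $\beta_{i+1}=\beta_i-d_i+e_i$, this system determines all coefficients from $\beta_1$. We take $\beta_1=3$. Then $d_1=66$ and $e_1=82$, and for $i\ge2$ we get $\beta_i=19\cdot3^{i-2}$ and $e_i=14\beta_i$. All coefficients are positive, and $\sum e_i=7\beta_{n+1}-51<14\mu$.

\emph{Feasibility.} By Lemma~\ref{lem:phi}, $\psi$ is symmetric and additive on the painting. It is also subadditive on pairs $x,y\ge0$ with $x+y\le b$. By evenness and symmetry, every other subadditivity slack has the form
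\[
D(u,y)=\psi(y)+\psi(u+y)-\psi(u)=\Delta\psi(u+y,-y),\qquad u,y\ge0,\ u+y\le b .
\]
With $J=[u,u+y)$ and $Q_i=[0,b)\setminus P_{r-2i}$,
\[
D(u,y)=2\mu y+\sum_i d_i\bigl(|P_{3i+1}\cap[0,y)|+|P_{3i+1}\cap J|\bigr)-\sum_i e_i\bigl(|Q_i\cap[0,y)|+|Q_i\cap J|\bigr).
\]
For $t=r-2i$, the set $Q_i$ consists of $Q_i'=\{m-2,m\}\cup[m+2,c-1]\cup\{c+1\}$ and its mirror image, which starts at $c+m$. The \emph{core} $[m+2,c-1]$ of $Q_i'$ has $18i+4$ elements, and its \emph{hull} $[m-2,c+1]$ has $18i+10$.

Let $Y=6(r-2n)-3$, so that $Y\ge708n-3\ge28(18n+7)$. For $y>Y$ we get $D\ge2\mu y-4(18n+7)\sum e_i>0$. In particular $2\psi(b)=D(0,b)>0$.

For $y\le Y$, the set $[0,y)$ misses every $Q_i$ and meets $P_{3i+1}$ only in its first block. Also $J$ meets at most one half of $Q_i$. Hence $|P_{3i+1}\cap[0,y)|=y-\kappa(y-18i)$ and $|Q_i\cap J|\le y-\nu(y-18i)$, where
\[
\begin{array}{c|cccccccc}
j&\le3&4&5&6&7&8&9&\ge10\\\hline
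\kappa(j)&0&1&1&2&2&3&4&j-5\\
\nu(j)&0&0&1&1&2&2&3&j-7
\end{array}
\]
It follows that
\[
D(u,y)\ge\Lambda(y):=\beta_1y-\sum_i d_i\,\kappa(y-18i)+\sum_i e_i\,\nu(y-18i).
\]
The system \eqref{eq:system} is equivalent to $\Lambda(18i+4)=\Lambda(18i+10)=0$ for $1\le i\le n$. The five values of $\Lambda$ between these two zeros are
\[
\beta_i+e_i,\quad \tfrac13d_i,\quad \tfrac13d_i+\beta_i+e_i,\quad \tfrac23d_i,\quad d_i-\beta_i ,
\]
all positive. Moreover $\Lambda$ has increment $\beta_1>0$ on $[0,21]$. It has increment $\beta_{i+1}>0$ from $18i+10$ to $18i+21$, and for $i=n$ from $18n+10$ on. So $\Lambda\ge0$, and $\psi/\psi(b)$ gives a point of $S_r$ with $2n+1$ different coordinates.

\emph{The point is a vertex.} Let $J$ be the core or the hull of $Q_i'$. We have $[m_t-2,c_t+1]\subseteq[m_{t'}+2,c_{t'}-1]$ whenever $t'<t$. So $J$ contains $Q_l'$ for $l<i$, lies in $Q_l'$ for $l>i$, and misses every $P_{3l+1}$. For these $2n$ choices of $J$, therefore, $D(u,y)=\Lambda(y)$ holds for arbitrary coefficients in \eqref{eq:psi}. At our point these slacks vanish.

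Take any point of the smallest face of $S_r$ containing ours. Since $s_t\ge s_{t+1}$ is valid on $S_r$, it has $s_t=s_{t+1}$ wherever ours does, so it has the form \eqref{eq:psi}. The same $2n$ slacks vanish there, so it satisfies \eqref{eq:system} and is a multiple of $\psi$. The normalization at $b$ shows that the face is a single point.
\end{proof}

\appendix
\section{Proofs of the lemmas in Sections \ref{sec:double}--\ref{sec:conj}}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:FC}]
Let $\hat F$ be the convex function on $\R_+$ with $\hat F(0)=0$, slope $2^i$ on $[4i,4i+4]$ for $i<m$, and slope $M$ afterwards. Then $F=\hat F$ on $\Z_+$, except that $F(4i+3)=\hat F(4i+4)$ for $i<m$. By convexity, $C(z)\ge\hat C(z):=2\hat F(z/2)$. This bound is attained by the pairs from $4i+\{0,1,2,4\}$ and by the pairs with both entries at least $L$. They realize every sum other than $8i+7$ with $i<m$.

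For that sum, let $\ell$ be the affine function that agrees with $\hat F$ on $[4i,4i+4]$. Then $F-\ell$ is nonnegative, equals $2^i$ at $4i+3$ and $4i+5$, and is at least $2^i$ beyond $4i+5$. Every pair with sum $8i+7$ contains $4i+3$ or an entry at least $4i+5$. So $C(8i+7)=\hat C(8i+7)+2^i=\hat C(8i+8)$, attained by the two pairs listed in (ii). This proves (i) and (ii).

Finally, $\hat F(a)\le F(a)\le\hat F(a+1)$, and likewise for $C$. Since $\hat F$ and $\hat C$ are superadditive, (iii) follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:super}]
The claim is equivalent to $g(x)+g(y)+g(z)\le2G$ for $0\le x\le y\le z$ with sum $b$. As $g$ is nondecreasing, we may assume $x=\rho+a$ with $a\ge1$. From $x\le b/3\le R+d$ we get $g(x)=C(a)\le F(a)$.

Suppose $y\ge R$. Since $2y\le b-x<2h$, we have $y=h-u$ with $0<u\le L+d$, and $z=h-v$ with $v=a-u\le u$. If $v\ge0$, the claim reads $C(a)\le F(u)+F(v)$, which holds by definition. If $-\rho\le v<0$, it reads $C(a)\le F(u)$, which holds as $a\le u$. If $v<-\rho$, it reads $C(a)+F(-v-\rho)\le F(a-v)$, which follows from Lemma~\ref{lem:FC}(iii) and $\rho\ge2$.

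Suppose $y=\rho+a'<R$. If $x+y\le R+d$, then $g(x+y)=C(a+a'+\rho)\ge C(a)+C(a')$ by Lemma~\ref{lem:FC}(iii). Otherwise $g(x+y)\ge2H+dM\ge4H\ge g(x)+g(y)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
The least increment of $\pi_\epsilon$ on $[0,b]$ is $\sigma_m=1/b-\epsilon(M-2G/b)$, which strictly decreases with $\epsilon$. The increment on $[b,q]$ is $-1/p$. If $\pi_\epsilon\in\Pi$, then $\Delta\pi_\epsilon(x,-1)\ge0$ gives $\sigma_m\ge-1/p$. We must decide whether equality holds at $\epsilon^*$.

Let $p<d$. The inequality $\Delta\pi_{\epsilon^*}(R+p+1,b-1)\ge0$ reads $(p+1)\sigma_m+1-\sigma\ge0$. Since $\sigma>\sigma_m$, it gives $\sigma_m>-1/p$.

Let $p\ge24+2d$, so that $Mp\ge2G$. Put $\chi(x)=Mx-g(x)$ on $[0,b]$ and $\chi(x)=\chi(b)$ on $[b,q]$. Extend $\chi$ by $\chi(x+q)=\chi(x)+\chi(b)$. It is nondecreasing. We check $\chi(x)+\chi(y)\ge\chi(x+y)$ for $0\le x\le y<q$.
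\begin{itemize}
\item If $x+y\le b$, this is Lemma~\ref{lem:super}.
\item If $y\ge b$, then $\chi(x)+\chi(y)=\chi(x+q)\ge\chi(x+y)$.
\item If $y<b<x+y\le q$, then $\chi(x)+\chi(y)\ge\chi(x)+\chi(b-x)=\chi(b)=\chi(x+y)$.
\item If $y<b$ and $x+y>q$, the slack is $Mp+2G-g(x)-g(y)+g(x+y-q)\ge Mp-2G\ge0$.
\end{itemize}
So $\chi(x)-\chi(b)x/q$, divided by its value at $b$, lies in $\Pi$. It is the function $\pi_\epsilon$ with $\sigma_m=-1/p$, and this $\epsilon$ must be $\epsilon^*$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:arcs}]
We first show that
\begin{equation}\label{eq:star}
F_j(w)+F_{j'}(w')\ge C_{j+j'}(z)\qquad\text{whenever }w+w'=2z,\ z\in\Z_+ .
\end{equation}
Each $F_j$ is convex on its nonnegative arguments. Indeed, $F_1$ and $F_3$ have the increments $1,1,5,9,\dots$, while $F_0$ and $F_2$ have, in some order, $0,4,6,12,14,\dots$ and $1,2,8,10,16,\dots$. Also $t$ is convex on the odd numbers.

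Let $w,w'\ge0$. There are three cases.
\begin{itemize}
\item Let $j,j'$ be odd. Convexity and (E1) give $t(w)+t(w')\ge C_2(z)$. This settles $j=j'$. For $j\ne j'$ the left side of \eqref{eq:star} is at least $C_2(z)+2\ge C_0(z)$.
\item Let $j=j'$ be even. By convexity we may take $|w-w'|\le2$. For odd $z$ the left side is at least $2t(z)=C_0(z)$. For even $z\ge4$ it equals $C_0(z)$, and for $z=2$ it is at least $0=C_0(2)$.
\item Let $j\ne j'$ be even. If $w=w'$, the left side is $C_2(z)$ for $z\ge3$, and $0>C_2(1)$ for $z=1$. Otherwise it is at least $t(z-1)+t(z+1)\ge2t(z)$ for even $z$, and at least $t(z-2)+t(z+2)\ge2t(z)+3$ for odd $z$.
\end{itemize}

Now let $w'=-a<0$. The left side of \eqref{eq:star} is $F_j(a+2z)-F_{-j'}(a)$. For odd $j$, the difference $F_j-F_{-j'}$ is constant. So by convexity the left side is at least $F_j(2z)+F_{j'}(0)$, a case already treated. For even $j$, convexity and $|F_0-F_2|\le1$ bound it below by $t(2z+1)$ if $j=j'$, and by $t(2z+1)-1$ if $j\ne j'$. It remains to see that $t(2z+1)\ge\max\{C_0(z),C_2(z)+1\}$. Both sides vanish for $z\le1$. For $z\ge2$ we have $t(2z+1)=(2z-1)(z-1)\ge2t(z)+2$. This proves \eqref{eq:star}.

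Consider an additive triple of $\varphi$, with positions $u\le v\le s$ adding up to $3Z$. We must show that its $g$-values add up to at most $2G$.

\emph{Case 1: $u$ is an integer and $v\ge Z-\frac12$.} The triple has the form \eqref{eq:triple}, with $w'$ possibly negative, and \eqref{eq:star} applies.

\emph{Case 2: $u=Z-\frac12$.} If $(v,s)=(Z,Z+\frac12)$, apply \eqref{eq:star} with $z=Z$. Otherwise $(v,s)=(Z-\frac12,Z+1)$. Apply \eqref{eq:star} with $z=Z+1$, noting that for even $j$
\[
g\el{Z+1,j}\le G-t(Z-2)=2t(Z)+2Z-6\le2t(Z+1)\le C_j(Z+1).
\]

\emph{Case 3: $u\le v\le Z-1$.} The first two elements contribute $C_j(u)+C_{j'}(v)$, where $j,j'$ are their arcs. For $u=0$ the claim follows from $|C_0-C_2|\le2$. For $u\ge1$, move these two elements to the positions $u-1$ and $v+1$, keeping the third fixed. By \eqref{eq:incr}, their contribution can decrease in only two situations. In each of them we also add $2$ to both arcs.
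\begin{itemize}
\item If $j=j'=0$ and $u=v\ge4$ is even, the new contribution is $C_2(u-1)+C_2(u+1)=2C_0(u)$.
\item If $(j,j')=(2,0)$ and $v\le2$, the contribution changes from $u-2\le0$ to $v-1\ge0$.
\end{itemize}
So there is always a move that preserves additivity for $\varphi$ and does not decrease the sum of the $g$-values. Repeating it leads to $u=0$ or to Case 1.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phi}]
The set $P_t$ is invariant under $x\mapsto b-1-x$. This gives equality for $x+y=b$, and so for type (P1).

List the elements of $P_t$ as $a_0<a_1<\dots<a_{3m-1}$. For $0\le k\le2$ and $0\le i<m$ we have $a_{km+i}=kc+i+\eta_k(i)$, where
\[
\eta_0=(0,\dots,0,1,2),\qquad\eta_1=(0,1,\dots,1,2),\qquad\eta_2=(0,1,2,\dots,2).
\]
We claim that $a_{l+l'}\ge a_l+a_{l'}$ whenever $l+l'<3m$. Write $l=km+i$ and $l'=k'm+i'$. If $i+i'\ge m$, the claim follows from $c-m\ge4$. Otherwise we need $\eta_{k+k'}(i+i')\ge\eta_k(i)+\eta_{k'}(i')$. As $\eta_k(i)$ is nondecreasing in both $k$ and $i$, we may assume that both terms on the right are positive. Then $1\le i,i'\le m-2$. Either $k=k'=1$, or, up to order, $k'=0$, $i'=m-2$ and $i=1$. In both cases the inequality reads $2\ge1+1$.

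Now if $[x,x+y)$ contains $a_l,\dots,a_{l+l'}$, then $a_{l'}\le a_{l+l'}-a_l<y$. So $[0,y)$ contains at least as many elements of $P_t$. This is subadditivity.

For type (P4), all three entries lie in $[m+2,c]$, where $\varphi_t=m=\varphi_t(b)/3$. For types (P2) and (P3), write $y=c+i$ and $z=c+i'$. Then $m+2\le y,z\le c+m$ and $0\le x=m+2-i-i'\le c$. So the slack is $A(i)+A(i')-B(i+i')$, where
\[
\begin{array}{c|ccccc}
i&\le0&1&2&3&\ge4\\\hline
A(i)=\varphi_t(c+i)-m&0&1&1&2&i-1\\
B(i)=m-\varphi_t(m+2-i)&0&1&1&2&i-2
\end{array}
\]
It vanishes if $i,i'\le0$, if $i,i'\ge2$, and if $(i,i')$ is one of $(0,1),(0,2),(0,3),(1,2),(-1,2)$. For type (P2) we have $i,i'\ge3t-3\ge2$. For type (P3) we have $(i,i')=(j,j')+3(t-\tau)(1,1)$. Both entries are at least $3$ if $\tau<t$, and both are negative if $\tau>t+1$. For $\tau\in\{t,t+1\}$, each of the thirteen pairs falls under one of the listed cases.
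\end{proof}

\begin{thebibliography}{9}

\bibitem{AEGJ}
J.~Ar\'aoz, L.~Evans, R.~E. Gomory, and E.~L. Johnson,
\emph{Cyclic group and knapsack facets},
Math. Program. \textbf{96} (2003), 377--408.

\bibitem{BCDP}
A.~Basu, M.~Conforti, M.~Di~Summa, and J.~Paat,
\emph{Extreme functions with an arbitrary number of slopes},
Math. Program. \textbf{172} (2018), 303--327; arXiv:1701.06700.

\bibitem{BHK}
A.~Basu, R.~Hildebrand, and M.~K\"oppe,
\emph{Equivariant perturbation in Gomory and Johnson's infinite group problem. I. The one-dimensional case},
Math. Oper. Res. \textbf{40} (2015), 105--129; arXiv:1206.2079.

\bibitem{Gom}
R.~E. Gomory,
\emph{Some polyhedra related to combinatorial problems},
Linear Algebra Appl. \textbf{2} (1969), 451--558.

\bibitem{GJ}
R.~E. Gomory and E.~L. Johnson,
\emph{Some continuous functions related to corner polyhedra, I, II},
Math. Program. \textbf{3} (1972), 23--85, 359--389.

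\bibitem{KW}
M.~K\"oppe and J.~Wang,
\emph{Structure and interpretation of dual-feasible functions},
arXiv:1706.04282.

\bibitem{KZ}
M.~K\"oppe and Y.~Zhou,
\emph{New computer-based search strategies for extreme functions of the Gomory--Johnson infinite group problem},
arXiv:1506.00017, revision of October 2016.

\end{thebibliography}

\end{document}
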